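# The Local Discontinuous Galerkin Method for Dirichlet Boundary Control with Penalties of Either Sign

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which real jump penalties, negative ones included, the piecewise linear local discontinuous Galerkin approximation of a control constrained $L^2$-Dirichlet boundary control problem converges. The domain is a convex polygon, the meshes are quasi-uniform, and the diffusion is fixed. Without convection, almost every penalty works, whether or not the scheme is stable. Along any geometrically refined mesh sequence, the optimal controls and states converge for almost every penalty with order $s$, up to logarithms, if the state and the adjoint state lie in $H^{1+s}$ and $H^{2+s}$ with $0<s<1/2$. For the state equation alone, again without convection and with an $H^2$ solution, the $L^2$ order is one up to logarithms, and the penalties without convergence form a set of Hausdorff dimension at most $2/3$. Explicit meshes show that these two numbers are sharp. With convection, we prove order $1/2$ on fine meshes for every nonzero penalty above an explicit negative threshold, which is attained on some meshes.

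## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a convex polygon with boundary $\Gamma$. This paper concerns the problem

$$\underset{u\in U^{\rm ad}}{\text{minimize}}\quad J(y,u):=\frac12\|y-y^d\|_{0,\Omega}^2+\frac\omega2\|u\|_{0,\Gamma}^2\tag{1.1}$$

subject to

$$\nabla\cdot(-\epsilon\nabla y+\beta y)+\alpha y=f\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma,\tag{1.2}$$

where $U^{\rm ad}=\{u\in L^2(\Gamma):u_a\le u\le u_b\}$ with constants $u_a\le u_b$. Benner, Hinze, and Yücel [1] approximate the state by the piecewise linear local discontinuous Galerkin (LDG) method. They treat the control either by variational discretization [2] or by discontinuous piecewise linear functions. Once the flux is eliminated, the diffusion term of such a scheme is

$$\epsilon\Big((Gy_h,Gv)_\Omega+\sigma\sum_E h_E^{-1}\langle[y_h],[v]\rangle_E\Big),$$

with a discrete gradient $G$ and a penalty $\sigma$ on the jumps across the edges $E$.

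The classical theory [3] requires $\sigma>0$. The formulas in [1] give $\sigma=-\sqrt\epsilon$, because the numerical flux of [3] is combined with a flux variable of the opposite sign. This may be a misprint, and we do not know which sign was implemented. However, the abstract error bounds of [1] make no use of discrete stability, which suggests a question: *for which real $\sigma$ do the discrete optimal controls converge?*

**Contribution:** We work on quasi-uniform meshes with fixed $\epsilon$, and we cover both control discretizations. Suppose that $\beta=0$, and that the optimal state and adjoint state lie in $H^{1+s}(\Omega)$ and $H^{2+s}(\Omega)$ with $0<s<1/2$. Theorem 4.6 shows that

$$\|u-u_h\|_{0,\Gamma}+\|y-y_h\|_{0,\Omega}\lesssim \tau^{-1}h^s$$

for all $\sigma$ in a bounded interval, except for a set of measure at most $\tau\le1$. Along any mesh sequence with $h_n\lesssim2^{-n}$, the method therefore converges for almost every real $\sigma$ (Corollary 4.7).

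For the state equation with $\beta=0$ and an $H^2$ solution, we obtain order one in $L^2(\Omega)$ and order two for each fixed $L^2$ functional. Both orders hold for almost every $\sigma$ and up to logarithms. Convergence fails on a set of Hausdorff dimension at most $2/3$. In Theorem 5.1 we construct meshes on which the scheme is unstable throughout any prescribed compact interval of negative penalties. On these meshes the order one and the dimension $2/3$ are attained, and the discrete optimal states are unbounded for a dense $G_\delta$ set of penalties.

For general $\beta$, Theorem 4.8 gives order $1/2$ on fine meshes for every nonzero $\sigma>-\sigma_*$. The threshold $\sigma_*>0$ is computed triangle by triangle, and it is attained on some meshes. It justifies the scheme of [1], as printed, on the unit square meshes used there whenever $\epsilon<56-24\sqrt5\approx2.33$. On other shape-regular meshes that scheme can fail to have a solution. Almost everywhere convergence for $\beta\ne0$ remains open, although we reduce it to a question about the state equation.

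Stable discretizations of Dirichlet control problems are well understood, and orders above $1/2$ are known for them. See [4–7] for conforming elements and [8] for a hybridizable method. Several papers ask how little penalization stability requires. With one-sided fluxes the interior penalty can be dropped [9], although the completely unpenalized LDG matrix can have a kernel [10]. A lifting of higher degree removes the need for a penalty [11], and the dual-wind method stays coercive for slightly negative penalties [12]. The unpenalized symmetric method is inf-sup stable in one dimension for degrees at least two [13]. Coercivity thresholds for the interior penalty method, and a numerical study of smaller penalties, are given in [14]. We know of no convergence theorem for these methods on an interval of penalties where uniform stability fails.

Some of our tools are borrowed. The splitting of the discrete space into its continuous part and a complement is familiar from [15, 16], and our treatment of rough states follows [17]. Removing a small set of parameters to control a resolvent is a classical idea, applied to wavenumbers in [18]. These tools handle the state equation. The control problem needs a further argument, because they do not give convergence of the discrete adjoint flux on $\Gamma$.

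Section 2 collects facts about the continuous problem, and Section 3 describes how the scheme depends on $\sigma$. The error estimates are proved in Section 4. Section 5 contains three exactly computable examples, and Section 6 lists what is left open.

## 2 Regularity and optimality system

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\langle\cdot,\cdot\rangle_\Gamma$ and $\|\cdot\|_\Gamma$ for those of $L^2(\Gamma)$. The norm and seminorm of $H^s(D)$ are $\|\cdot\|_{s,D}$ and $|\cdot|_{s,D}$, where $D=\Omega$ is usually omitted.

**Assumption 2.1.** *The polygon $\Omega$ is convex, with largest angle $\theta$. We have $\epsilon,\omega>0$, $\beta\in W^{1,\infty}(\Omega)^2$ with $\nabla\cdot\beta=0$, $0\le\alpha\in L^\infty(\Omega)$, and $f,y^d\in L^2(\Omega)$.*

We divide (1.2) by $\epsilon$ and take $\epsilon=1$ from now on. No uniformity in $\epsilon$ is claimed.

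For $g\in L^2(\Omega)$, let $z_g\in H^2(\Omega)\cap H_0^1(\Omega)$ solve $-\Delta z_g-\beta\cdot\nabla z_g+\alpha z_g=g$. Then $\|z_g\|_2\le C\|g\|$, and the very weak solution of (1.2) is defined by

$$(g,y)+\langle\partial_nz_g,u\rangle_\Gamma=(f,z_g)\qquad\forall g\in L^2(\Omega).\tag{2.1}$$

The following facts are known; see [1, Section 2] and [19]. Problem (1.1)–(1.2) has a unique solution $(y,u)$. With the adjoint state $z=z_{y-y^d}$, it satisfies

$$\langle\omega u-\partial_nz,\mu-u\rangle_\Gamma\ge0\qquad\forall\mu\in U^{\rm ad}.\tag{2.2}$$

Moreover, $u,\partial_nz\in H^{1/2}(\Gamma)$, and

$$y\in H^{1+s}(\Omega),\qquad z\in H^{2+s}(\Omega)\tag{2.3}$$

holds with $s=0$. If $\alpha$ is Lipschitz and $y^d\in H^t(\Omega)$, then (2.3) holds for all $s<\min\{t,\,1/2,\,\pi/\theta-1\}$.

## 3 Local discontinuous Galerkin formulation

Let $\mathcal T_h$ be conforming, shape-regular, quasi-uniform triangulations with $h\le1$. We fix an arbitrary $\Sigma>0$ and consider $|\sigma|\le\Sigma$. Constants hidden in $\lesssim$ may depend on the data, the mesh regularity, $s$, and $\Sigma$, but never on $h$, $\sigma$, or $\tau$.

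Let $V_h$ be the space of discontinuous piecewise affine functions, so that $\dim V_h\lesssim h^{-2}$. Put $V_h^c=V_h\cap H_0^1(\Omega)$. We combine a function and its boundary datum into a pair

$$W=(w,\mu)\in X_h:=V_h\times L^2(\Gamma),$$

and we identify $v\in V_h$ with $(v,0)$.

Fix a vector $\mathbf v\neq0$, and *assign* each edge $E$ to an adjacent triangle $K_E$ as follows. A boundary edge goes to its only triangle. An interior edge goes to the triangle into which $\mathbf v$ points, or to either triangle if it is parallel to $\mathbf v$. Let $\mathcal E(K)$ be the set of edges assigned to $K$. Let $h_E$ be the length of $E$ and $\mathbf n_E$ the outward normal of $K_E$.

The numerical trace $\widehat w$ is $\mu$ on boundary edges. On an interior edge it is the trace of $w$ from the triangle other than $K_E$. The jump is $[W]=w|_{K_E}-\widehat w$, and $GW\in V_h^2$ is defined by

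$$(GW,\mathbf r)_K=-(w,\nabla\cdot\mathbf r)_K+\langle\widehat w,\mathbf r\cdot\mathbf n\rangle_{\partial K}=(\nabla w,\mathbf r)_K-\sum_{E\in\mathcal E(K)}\langle[W],\mathbf r\cdot\mathbf n_E\rangle_E\tag{3.1}$$

for all affine fields $\mathbf r$ on $K$. Let $\nabla_h$ be the piecewise gradient, and let $w^{\rm up}$ be the upwind trace, which equals $\mu$ on the inflow boundary. We set

$$a(W,v)=(GW,Gv)+(\alpha w,v),\qquad j(W,v)=\sum_Eh_E^{-1}\langle[W],[v]\rangle_E,\qquad a_\sigma=a+\sigma j,$$

$$c(W,v)=-(w,\beta\cdot\nabla_hv)+\sum_E\langle(\beta\cdot\mathbf n_E)\,w^{\rm up},[v]\rangle_E .$$

The discrete state equation for $Y_h=(y_h,u_h)\in X_h$ is

$$a_\sigma(Y_h,v)+c(Y_h,v)=(f,v)\qquad\forall v\in V_h.\tag{3.2}$$

In [1] the discrete flux is $-\epsilon^{1/2}GY_h$, and the jump term has the coefficient $-\epsilon^{1/2}C_{11}=-\epsilon^{3/2}/h_E$. If $\mathbf v$ is parallel to no edge, division by $\epsilon$ turns that scheme into (3.2) with $\sigma=-\sqrt\epsilon$.

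The discrete control problem is to minimize $J(y_h,u_h)$ subject to (3.2) and $u_h\in U_h^{\rm ad}$. For variational discretization, $U_h^{\rm ad}=U^{\rm ad}$. For full discretization, $U_h^{\rm ad}$ consists of the edgewise affine functions in $U^{\rm ad}$.

We call $\sigma$ *regular* if (3.2) is uniquely solvable for $y_h$, and *singular* otherwise. For regular $\sigma$, the discrete control problem has a unique solution by uniform convexity, and we put

$$\operatorname{err}_h(\sigma)=\|u-u_h\|_\Gamma+\|y-y_h\|.$$

At singular values, all errors are defined to be $+\infty$.

For pairs with piecewise $H^1$ first component, define

$$|W|_j^2=\sum_Eh_E^{-1}\|[W]\|_{0,E}^2,\qquad \|W\|_{1,h}^2=\|w\|^2+\|\nabla_hw\|^2+|W|_j^2,\qquad\|W\|_{0,h}=\|w\|+h^{1/2}\|\mu\|_\Gamma .$$

We denote by $\|\cdot\|_*$ the norm dual to $\|\cdot\|_{1,h}$ on $V_h$. Inverse and trace inequalities give, for $W\in X_h$ and $v\in V_h$,

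$$\|W\|_{1,h}\lesssim h^{-1}\|W\|_{0,h},\quad|a_\sigma(W,v)|\lesssim\|W\|_{1,h}\|v\|_{1,h},\quad|c(W,v)|\lesssim\|W\|_{0,h}\|v\|_{1,h}.\tag{3.3}$$

We also use the nodal averaging projection $\mathcal A:V_h\to V_h^c$ of [20]. The restriction $\mathcal Av|_K$ depends only on the triangles touching $K$, and

$$h^{-2}\|v-\mathcal Av\|_{0,K}^2+|v-\mathcal Av|_{1,K}^2\lesssim\sum_{E\cap K\ne\emptyset}h_E^{-1}\|[v]\|_{0,E}^2.\tag{3.4}$$

Let $R_h$ be the Ritz projection onto $V_h^c$ for $-\Delta+\alpha$. For $g\in L^2(\Omega)$, put $\xi_g=z_g-R_hz_g$ and $\nu_K=\|\xi_g\|_{1,K}+h|z_g|_{2,K}$. The standard conforming estimates read

$$\|\xi_g\|+h\Big(\sum_K\nu_K^2\Big)^{1/2}\lesssim h^2\|g\|.$$

We define the consistency functional

$$\rho_g(W)=(\nabla\xi_g,\nabla_hw)+(\alpha\xi_g,w)-\sum_E\langle\nabla\xi_g|_{K_E}\cdot\mathbf n_E,[W]\rangle_E .$$

It vanishes on $V_h^c$. From $\|\nabla\xi_g\|_{0,\partial K}\lesssim h^{-1/2}\nu_K$ and (3.4) we get

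$$|\rho_g(W)|\lesssim h\|g\|\,\|W\|_{1,h},\qquad|\rho_g(v)|\lesssim h\|g\|\,|v|_j\quad(v\in V_h).\tag{3.5}$$

**Lemma 3.1.** *For all $W=(w,\mu)\in X_h$ and $g\in L^2(\Omega)$,*

$$(g,w)+\langle\partial_nz_g,\mu\rangle_\Gamma=a_\sigma(W,R_hz_g)+c(W,R_hz_g)+\rho_g(W)-(w,\beta\cdot\nabla\xi_g).\tag{3.6}$$

*Proof.* Integration by parts on each triangle gives

$$(-\Delta z_g,w)+\langle\partial_nz_g,\mu\rangle_\Gamma=(\nabla z_g,\nabla_hw)-\sum_E\langle\nabla z_g|_{K_E}\cdot\mathbf n_E,[W]\rangle_E.$$

Insert $z_g=R_hz_g+\xi_g$ on the right. By (3.1), the terms containing $R_hz_g$ add up to $(GW,GR_hz_g)$. Since $R_hz_g$ has no jumps, $j(W,R_hz_g)=0$ and $c(W,R_hz_g)=-(w,\beta\cdot\nabla R_hz_g)$. Adding the lower order terms yields (3.6). ∎

Let $V_h^\perp=\{w\in V_h:a(w,v)=0\ \ \forall v\in V_h^c\}$. The form $a$ is coercive on $V_h^c$, so $V_h=V_h^c\oplus V_h^\perp$. The kernel of $j$ is $V_h^c$, so $j$ is an inner product on $V_h^\perp$. Hence there is a self-adjoint operator $T$ on $(V_h^\perp,j)$ with

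$$a_\sigma(v,w)=j\big(v,(T+\sigma)w\big)\qquad\forall v\in V_h,\ w\in V_h^\perp.\tag{3.7}$$

Both sides of (3.7) vanish for $v\in V_h^c$.

**Lemma 3.2.** *We have*

$$h^{-1}\|w\|+\|w\|_{1,h}\lesssim|w|_j\qquad\forall w\in V_h^\perp,\tag{3.8}$$

*and $0\le T\le\Lambda$ with $\Lambda$ independent of $h$. For each linear functional $\ell$ on $V_h$ there are $w_c\in V_h^c$ and $r\in V_h^\perp$, linear in $\ell$ and independent of $\sigma$, such that $\|w_c\|_1+|r|_j\lesssim\|\ell\|_*$ and*

$$a_\sigma(w,\cdot)=\ell\quad\Longleftrightarrow\quad w-w_c\in V_h^\perp\ \text{ and }\ (T+\sigma)(w-w_c)=r.$$

*Proof.* The statement does not involve $\beta$, so we may take $\beta=0$. For $w\in V_h^\perp$, (3.6) with $g=w$ gives $\|w\|^2=\rho_w(w)\lesssim h\|w\|\,|w|_j$. Together with (3.3), this proves (3.8) and the bound on $T$. Define $w_c$ by $a(w_c,\cdot)=\ell$ on $V_h^c$, and $r$ by $j(r,\cdot)=\ell$ on $V_h^\perp$. The remaining claims follow from (3.7) and (3.8). ∎

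To locate the spectrum of $T$, we introduce the scale invariant matrices

$$B_K=\Big(\frac{2h_Eh_{E'}}{|K|}\,\mathbf n_E\cdot\mathbf n_{E'}\Big)_{E,E'\in\mathcal E(K)}.$$

Let $\sigma_*=\sigma_*(\mathcal T_h)$ be the least positive eigenvalue occurring among all $B_K$.

The $2\times2$ matrix formed in this way from any two edges of $K$ has determinant $16$ and trace at most $4h_K^2/|K|$, where $h_K=\operatorname{diam}K$. By interlacing,

$$\text{every positive eigenvalue of }B_K\text{ is at least }4|K|/h_K^2 .\tag{3.9}$$

Call $K$ *full* if all three of its edges are assigned to it. Then the kernel of $B_K$ is spanned by $(1,1,1)$, because $\sum_Eh_E\mathbf n_E=0$. For the other triangles $B_K$ is positive definite.

Let $\Pi_0$ denote the elementwise mean. Let $\phi_E(W)$ be the affine function on $K_E$ with mean zero whose trace on $E$ is the $L^2(E)$ projection of $[W]$ onto affine functions.

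**Lemma 3.3.** *For $W\in X_h$ and $v\in V_h$,*

$$\begin{aligned}(GW,Gv)&=(\Pi_0GW,\Pi_0Gv)+\sum_K\frac2{|K|}\sum_{E,E'\in\mathcal E(K)}(B_K)_{EE'}\big(\phi_E(W),\phi_{E'}(v)\big)_K,\\ j(W,v)&=\sum_K\frac2{|K|}\sum_{E\in\mathcal E(K)}\big(\phi_E(W),\phi_E(v)\big)_K.\end{aligned}\tag{3.10}$$

*The spectrum of $T$ is contained in $[0,Ch^2]\cup[\sigma_*,\Lambda]$.*

*Proof.* Let $p$ be affine with mean zero on $K$, and let $p_1,p_2$ be its values at the ends of an edge $E$. Its third vertex value is $-p_1-p_2$, so

$$\|p\|_{0,K}^2=\frac{|K|}6(p_1^2+p_1p_2+p_2^2),\qquad\|p\|_{0,E}^2=\frac{h_E}3(p_1^2+p_1p_2+p_2^2).$$

Thus $\langle p,p'\rangle_E=2h_E|K|^{-1}(p,p')_K$ for any two such functions. This gives the second identity in (3.10). Testing (3.1) with fields of mean zero gives

$$(GW-\Pi_0GW)|_K=-\frac2{|K|}\sum_{E\in\mathcal E(K)}h_E\mathbf n_E\,\phi_E(W),$$

and the first identity follows.

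Let $Z_h\subset V_h$ consist of the functions that have mean zero on each full triangle and vanish elsewhere. For $p\in Z_h$, all numerical traces are zero. Hence $Gp=0$ by (3.1), and $|p|_j^2=\sum_K6|K|^{-1}\|p\|_{0,K}^2$. The component $p^\perp$ of $p$ in $V_h^\perp$ therefore satisfies

$$a(p^\perp,p^\perp)\le a(p,p)=(\alpha p,p)\lesssim h^2|p^\perp|_j^2.$$

If $v\in V_h^\perp$ is $j$-orthogonal to all these $p^\perp$, then $\sum_{E\in\mathcal E(K)}\phi_E(v)=0$ on every full triangle. In that case (3.10) gives $a(v,v)\ge\sigma_*|v|_j^2$. The Courant–Fischer principle completes the proof. ∎

## 4 Error estimates

We first treat the state equation. Up to and including Theorem 4.3, $y\in H^{1+s}(\Omega)$ with $0\le s\le1$ is any solution of (1.2), and $Y=(y,u)$. Let $\tilde u\in L^2(\Gamma)$, and let $\tilde Y_h=(\tilde y_h,\tilde u)$ denote a solution of (3.2). If $\tilde u=u$, we also write $y_h(u)$ for $\tilde y_h$. Put

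$$\delta=h^s\|y\|_{1+s}+h\|f\|+h^{-1/2}\|u-\tilde u\|_\Gamma .$$

With the Scott–Zhang interpolant $y_I$ of $y$ [21] and $Y_I=(y_I,\tilde u)$, define

$$\ell_0(v)=(f,v)-a(Y_I,v)-c(Y_I,v),\qquad\ell_1(v)=-j(Y_I,v).$$

Then $w=\tilde y_h-y_I$ satisfies

$$a_\sigma(w,\cdot)+c(w,\cdot)=\ell_0+\sigma\ell_1 .\tag{4.1}$$

**Lemma 4.1.** *We have $\|Y-Y_I\|_{1,h}+\|\ell_0\|_*+\|\ell_1\|_*\lesssim\delta$. Moreover, for every $g\in L^2(\Omega)$,*

$$(g,\tilde y_h-y)=\rho_g(\tilde Y_h-Y)-(\tilde y_h-y,\beta\cdot\nabla\xi_g)+\langle\partial_nz_g,u-\tilde u\rangle_\Gamma .\tag{4.2}$$

*Proof.* The interpolation estimate $\|y-y_I\|_1+h^{-1/2}\|y-y_I\|_\Gamma\lesssim h^s\|y\|_{1+s}$ bounds $Y-Y_I$ and $\ell_1$.

By (3.3), replacing $\tilde u$ with $y_I|_\Gamma$ changes $\ell_0$ by $O(\delta)$. After this replacement, $GY_I=\nabla y_I$ and $c(Y_I,v)=(\beta\cdot\nabla y_I,v)$. The weak form of (1.2) gives $|\ell_0(\mathcal Av)|\lesssim\|y-y_I\|_1\|v\|_{1,h}$. For $v'=v-\mathcal Av$, (3.1) gives

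$$\ell_0(v')=(f-\beta\cdot\nabla y_I-\alpha y_I,v')-\sum_K\langle\widehat{v'},\nabla y_I\cdot\mathbf n\rangle_{\partial K\setminus\Gamma}.$$

By (3.4), it follows that $|\ell_0(v')|\lesssim\big(h\|f\|+h\|y\|_1+\Theta(y)\big)|v|_j$. Here $\Theta(y)$ is $h^{1/2}$ times the $L^2$ norm of the jumps of $\nabla y_I$ over the interior edges. Trace inequalities give $\Theta(y)\lesssim\|y\|_1$ on $H^1(\Omega)$ and $\Theta(y)\lesssim h\|y\|_2$ on $H^2(\Omega)$. By interpolation, $\Theta(y)\lesssim h^s\|y\|_{1+s}$.

For (4.2), take $W=\tilde Y_h$ in (3.6), use (3.2), and subtract (2.1). Then insert $(f,\xi_g)=\rho_g(Y)-(y,\beta\cdot\nabla\xi_g)$, which is (1.2) tested with $\xi_g$. ∎

The next lemma replaces discrete stability.

**Lemma 4.2.** *Let $N=\dim V_h^\perp$, $r,r'\in V_h^\perp$, and $t,\gamma>0$. Count the points where $T+\sigma$ is not invertible as members of the sets below. Then:*

(a) *The set $\{\sigma\in\mathbb R:|(T+\sigma)^{-1}r|_j>t\}$ has measure at most $4\sqrt N\,|r|_j/t$. It is a union of at most $N$ intervals, possibly degenerate.*

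(b) *The set $\{\sigma\in\mathbb R:|j(r',(T+\sigma)^{-1}r)|>t\}$ has measure at most $4|r|_j|r'|_j/t$.*

(c) $\displaystyle\int_{\mathbb R}j\big(((T+\sigma)^2+\gamma^2)^{-1}r,r\big)\,d\sigma=\pi|r|_j^2/\gamma$.

*Proof.* Let $\lambda_i$ be the eigenvalues of $T$, and let $c_i,c_i'$ be the coordinates of $r,r'$ in an orthonormal eigenbasis.

(a) Put $F(\sigma)=\sum_ic_i^2(\lambda_i+\sigma)^{-2}$. The intervals $|\lambda_i+\sigma|\le|c_i|/t$ have total length $2\sum|c_i|/t$. The integral of $F$ over their complement is at most $2t\sum|c_i|$. By Chebyshev's inequality, $\{F>t^2\}$ has measure at most $4\sum|c_i|/t\le4\sqrt N|r|_j/t$. The function $F$ is convex between consecutive points $-\lambda_i$ and decreases away from the outermost ones. Hence each component of the set contains one of these points.

(b) Boole's identity [22] states that, for $m_i\ge0$, the set where $|\sum_im_i/(\lambda_i+\sigma)|>t$ has measure $2\sum m_i/t$. Apply it at level $t/2$ to the positive and negative parts of $c_ic_i'$.

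(c) This follows from $\int_{\mathbb R}(x^2+\gamma^2)^{-1}dx=\pi/\gamma$. ∎

**Theorem 4.3.** *Let $\beta=0$, $0<\tau\le1$, and let $y\in H^{1+s}(\Omega)$, $0\le s\le1$, solve (1.2). Outside a union of $O(h^{-2})$ intervals of total length at most $\tau$, every $\sigma\in[-\Sigma,\Sigma]$ is regular and*

$$\|y-\tilde y_h\|\lesssim\tau^{-1}\delta .\tag{4.3}$$

*If $\tilde u=u$ and $g\in L^2(\Omega)$ is given, then outside a set of penalties of measure at most $\tau$,*

$$|(g,y-y_h(u))|\lesssim\tau^{-1}h\,\delta\,\|g\|.\tag{4.4}$$

*Proof.* Apply Lemma 3.2 to $\ell_0$ and to $\ell_1$. Since $\ell_1$ vanishes on $V_h^c$, we obtain pairs $(w_c,r_0)$ and $(0,r_1)$. Put $r=r_0-Tr_1$. Whenever $T+\sigma$ is invertible, (4.1) has a unique solution, and

$$\tilde y_h=y_I+w_c+r_1+(T+\sigma)^{-1}r.$$

By Lemma 4.1 and (3.8),

$$\|Y-Y_I-w_c-r_1\|_{1,h}+|r|_j\lesssim\delta,$$

and none of the functions in this bound depends on $\sigma$. Outside the set given by Lemma 4.2(a), (3.8) yields

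$$\|(T+\sigma)^{-1}r\|\lesssim h\sqrt N\,|r|_j/\tau\lesssim\delta/\tau.$$

This proves (4.3). By (3.5), $\rho_g=j(r',\cdot)$ on $V_h^\perp$ with $|r'|_j\lesssim h\|g\|$. Thus (4.2) gives

$$|(g,y-y_h(u))|\lesssim h\delta\|g\|+|j(r',(T+\sigma)^{-1}r)|,$$

and (4.4) follows from Lemma 4.2(b). ∎

We now turn to the control problem. Here $(y,u,z)$ is optimal, and we write $\rho=\rho_{y-y^d}$ and $\xi=z-R_hz$. For variational discretization we take $\tilde u=u$. For full discretization we take the edgewise mean of $u$. In both cases $\tilde u\in U_h^{\rm ad}$. If (2.3) holds with $0\le s<1/2$, then

$$\|u-\tilde u\|_\Gamma\lesssim h^{1/2+s},\qquad\delta\lesssim h^s,\qquad|\langle\omega u-\partial_nz,u-\tilde u\rangle_\Gamma|\lesssim h.\tag{4.5}$$

The last bound holds because $\omega u-\partial_nz\in H^{1/2}(\Gamma)$ and $u-\tilde u$ has mean zero on each edge.

Let $H_\sigma\subset X_h$ be the space of solutions of (3.2) with $f=0$, and define

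$$\eta_h(\sigma)=\sup_{0\ne(e,\mu)\in H_\sigma}\frac{|\rho(e)|}{\|e\|+\|\mu\|_\Gamma}.$$

**Lemma 4.4.** *For every regular $\sigma$,*

$$\operatorname{err}_h(\sigma)\lesssim h^{1/2}+\|y-\tilde y_h\|+\eta_h(\sigma).$$

*Proof.* Put $(e,\mu)=(y_h-\tilde y_h,u_h-\tilde u)\in H_\sigma$. Expanding $J(y_h,u_h)\le J(\tilde y_h,\tilde u)$ and testing (2.2) with $u_h$, we find

$$\begin{aligned}\tfrac12\|e\|^2+\tfrac\omega2\|\mu\|_\Gamma^2\le{}&(y-\tilde y_h,e)+\omega\langle u-\tilde u,\mu\rangle_\Gamma+\langle\omega u-\partial_nz,\tilde u-u\rangle_\Gamma\\&-\big[(y-y^d,e)+\langle\partial_nz,\mu\rangle_\Gamma\big].\end{aligned}$$

By (3.6), the bracket equals $\rho(e)+\rho((0,\mu))-(e,\beta\cdot\nabla\xi)$. By (3.5), its modulus is at most $(\eta_h(\sigma)+Ch^{1/2})(\|e\|+\|\mu\|_\Gamma)$. The claim follows from (4.5) with $s=0$, Young's inequality, and the triangle inequality. ∎

The bounds (3.3) and (3.5) give only $\eta_h\lesssim1$. The key step is to show that $\eta_h$ is small on average over $\sigma$.

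**Lemma 4.5.** *Let (2.3) hold with $0\le s<1/2$. There is a function $q$ with $\eta_h\le q$ on $[-\Sigma,\Sigma]$ and*

$$\|q\|_{L^2(-\Sigma,\Sigma)}\lesssim h^{1/4+s/2}.$$

*Proof.* Since $\eta_h\lesssim1$, we may assume $h\le2^{-10}$. Put $d(x)=\operatorname{dist}(x,\Gamma)$ and $\Omega_t=\{x\in\Omega:d(x)<t\}$.

*Step 1: a commutator estimate.* Let $0\le\chi\le1$ and $|\nabla\chi|\lesssim1/t$. For $v\in V_h$, let $Mv\in V_h$ interpolate $\chi v|_K$ at the vertices of each $K$. Then $\|Mv\|\lesssim\|v\|$. Also, $M$ maps $V_h^c$ into itself, and there $\|Mv\|_1\lesssim\|v\|_1+t^{-1}\|v\|$.

In the nodal basis $\varphi_i$ of $V_h$, with nodes $x_i$,

$$a_\sigma(Mv,w)-a_\sigma(v,Mw)=\sum_{i,k}\big(\chi(x_i)-\chi(x_k)\big)\,v_iw_k\,a_\sigma(\varphi_i,\varphi_k).$$

The entries $a_\sigma(\varphi_i,\varphi_k)$ are bounded, and they vanish unless $|x_i-x_k|\le3h$. Since $\sum v_i^2\lesssim h^{-2}\|v\|^2$,

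$$|a_\sigma(Mv,w)-a_\sigma(v,Mw)|\lesssim(ht)^{-1}\|v\|\,\|w\|.\tag{4.6}$$

*Step 2: the Ritz error near $\Gamma$.* We claim that

$$\sum_{\operatorname{dist}(K,\Gamma)\le t}\nu_K^2\lesssim h^2t^{2s}\qquad\text{for }t\ge h^{1/2}.\tag{4.7}$$

This is a local energy estimate in the spirit of [23]. For $t\ge1$ it follows from the global estimate, so let $t\le1$. The fractional Hardy inequality $\|d^{-s}v\|\lesssim\|v\|_s$, valid for $s<1/2$ [24, Section 1.4.4], gives $|z|_{2,\Omega_{4t}}\lesssim t^s$.

Choose $\chi=1$ on $\Omega_{2t}$ and $\chi=0$ outside $\Omega_{3t}$. Let $z_I$ be the Lagrange interpolant of $z$ and put $\psi=z_I-R_hz$, so that $\|\psi\|\lesssim h^2$. By (4.6) and Galerkin orthogonality,

$$\|M\psi\|_1^2\lesssim|a(\psi,M^2\psi)|+\frac{h^3}t\lesssim h|z|_{2,\Omega_{4t}}\Big(\|M\psi\|_1+\frac{h^2}t\Big)+\frac{h^3}t.$$

Since $h/t\le t\le t^{2s}$, this gives $\|M\psi\|_1\lesssim ht^s$. On the triangles in (4.7) we have $\xi=z-z_I+M\psi$, and the claim follows.

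*Step 3: decomposition of $\rho$.* Put $t_m=2^mh^{1/2}$. Let $\mathcal S_0$ consist of the triangles with $\operatorname{dist}(K,\Gamma)\le t_0$. For $m\ge1$, let $\mathcal S_m$ consist of those with $t_{m-1}<\operatorname{dist}(K,\Gamma)\le t_m$. We retain only the nonempty classes, so $t_m\lesssim1$. With $v'=v-\mathcal Av$, define

$$\rho^m(v)=\sum_{K\in\mathcal S_m}\Big((\nabla\xi,\nabla v')_K+(\alpha\xi,v')_K-\sum_{E\in\mathcal E(K)}\langle\nabla\xi|_K\cdot\mathbf n_E,[v]\rangle_E\Big).$$

Then $\sum_m\rho^m(v)=\rho(v')=\rho(v)$, and each $\rho^m$ vanishes on $V_h^c$. By (3.4) and (4.7), there is $r_m\in V_h^\perp$ with

$$\rho^m=j(\cdot,r_m)\ \text{ on }V_h,\qquad|r_m|_j\lesssim ht_m^s.$$

Set $\gamma_m=h/t_m$ and $P_m=((T+\sigma)^2+\gamma_m^2)^{-1}$, and define

$$\zeta=(T+\sigma)P_mr_m,\qquad\zeta'=\gamma_mP_mr_m,\qquad q_m(\sigma)^2=j(P_mr_m,r_m).$$

Then $r_m=(T+\sigma)\zeta+\gamma_m\zeta'$ and $|\zeta|_j^2+|\zeta'|_j^2=q_m^2$. By (3.7) and (3.8),

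$$\rho^m(v)=a_\sigma(v,\zeta)+\gamma_mj(v,\zeta')\quad\forall v\in V_h,\qquad h^{-1}\|\zeta\|+\|\zeta\|_{1,h}\lesssim q_m .\tag{4.8}$$

*Step 4: use of the homogeneous equation.* We show that every $(e,\mu)\in H_\sigma$ satisfies

$$|\rho^m(e)|\lesssim t_m^{-1}q_m(\sigma)\big(\|e\|+\|\mu\|_\Gamma\big).\tag{4.9}$$

For $m=0$, take $v=e$ in (4.8) and insert

$$a_\sigma(e,\zeta)=-a_\sigma((0,\mu),\zeta)-c((e,\mu),\zeta).$$

By (3.3), $|\rho^0(e)|\lesssim(h^{-1/2}\|\mu\|_\Gamma+\|e\|+\gamma_0h^{-1}\|e\|)\,q_0$, which implies (4.9).

For $m\ge1$, choose $\chi=0$ where $d\le t_m/8$ and $\chi=1$ where $d\ge t_m/4$. Then $Me=e$ on all triangles touching $\mathcal S_m$, so $\rho^m(e)=\rho^m(Me)$. Moreover, $M\zeta$ vanishes on the boundary triangles and their neighbors, so $a_\sigma((0,\mu),M\zeta)=0$. Therefore

$$\rho^m(e)=\big[a_\sigma(Me,\zeta)-a_\sigma(e,M\zeta)\big]-c((e,\mu),M\zeta)+\gamma_mj(Me,\zeta').$$

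By (4.6), (4.8), and (3.3), the first and last terms are $O(t_m^{-1}q_m\|e\|)$. Since $\|M\zeta\|_{1,h}\lesssim h^{-1}\|\zeta\|\lesssim q_m$, the middle term is $O(q_m(\|e\|+\|\mu\|_\Gamma))$. This proves (4.9).

Finally, take $q=C\sum_mt_m^{-1}q_m$. By Lemma 4.2(c) and $s<1/2$,

$$\|q\|_{L^2(\mathbb R)}\lesssim\sum_mt_m^{-1}\Big(\frac{t_m}h\Big)^{1/2}ht_m^s=h^{1/2}\sum_mt_m^{s-1/2}\lesssim h^{1/4+s/2}.\qquad∎$$

**Theorem 4.6.** *Let (2.3) hold with $0\le s<1/2$, and let $0<\tau\le1$. For either control discretization, all regular $\sigma\in[-\Sigma,\Sigma]$ outside a set of measure at most $\tau$ satisfy*

$$\operatorname{err}_h(\sigma)\lesssim\|y-\tilde y_h\|+\tau^{-1/2}h^{1/4+s/2}.\tag{4.10}$$

*If $\beta=0$, then all $\sigma\in[-\Sigma,\Sigma]$ outside a set of measure at most $\tau$ are regular and satisfy*

$$\|u-u_h\|_\Gamma+\|y-y_h\|\lesssim\tau^{-1}h^s.\tag{4.11}$$

*Proof.* Estimate (4.10) follows from Lemmas 4.4 and 4.5 and Chebyshev's inequality. For (4.11), apply (4.10) and (4.3) with $\tau/2$. Then use $\delta\lesssim h^s$ and $s\le1/4+s/2$. ∎

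**Corollary 4.7.** *Let $\beta=0$. Fix the data and a sequence of meshes with $h_n\lesssim2^{-n}$.*

(a) *Let (2.3) hold with $0<s<1/2$. Then almost every $\sigma\in\mathbb R$ is regular on all the meshes, and*

$$\operatorname{err}_{h_n}(\sigma)=O(h_n^s|\ln h_n|^2).$$

(b) *Let $y\in H^{1+s}(\Omega)$, $0<s\le1$, be any solution of (1.2), and let $g\in L^2(\Omega)$. For almost every $\sigma\in\mathbb R$,*

$$\|y-y_{h_n}(u)\|=O(h_n^s|\ln h_n|^2),\qquad(g,y-y_{h_n}(u))=O(h_n^{1+s}|\ln h_n|^2).$$

*The set of $\sigma$ for which $y_{h_n}(u)$ does not converge to $y$ in $L^2(\Omega)$ has Hausdorff dimension at most $2/(2+s)$.*

*In both parts, the constants in $O(\cdot)$ depend on $\sigma$.*

*Proof.* Each mesh has finitely many singular values. Apply (4.3), (4.4), and (4.11) with $\tau=n^{-2}$, and note that $n\lesssim1+|\ln h_n|$. The rates follow from the Borel–Cantelli lemma, with $\Sigma$ running through the positive integers.

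For the dimension, take $0<s'<s$ and $\tau=h_n^{s'}$ in (4.3). A penalty without convergence belongs to infinitely many of the exceptional sets. Let $0<D<1$. By Hölder's inequality, the $D$-th powers of the lengths of the intervals in the $n$-th set add up to $O(h_n^{-2(1-D)+s'D})$. This is summable in $n$ if $D>2/(2+s')$. Now let $s'\to s$. ∎

Away from the spectrum of $-T$ no exceptional set is needed, and convection is allowed.

**Theorem 4.8.** *Let Assumption 2.1 hold and let $\kappa>0$. There is $h_0>0$ with the following property. If $h\le h_0$ and $\sigma\in[-\Sigma,\Sigma]$ has distance at least $\kappa$ from $\{0\}\cup[-\Lambda,-\sigma_*]$, then $\sigma$ is regular and, for either control discretization,*

$$\|u-u_h\|_\Gamma+\|y-y_h\|\le C(\kappa)\,h^{1/2}.$$

*Proof.* Constants in this proof may depend on $\kappa$. For small $h$, Lemma 3.3 bounds the norm of $(T+\sigma)^{-1}$ by $2/\kappa$. Lemma 3.2 then gives

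$$\|w\|_{1,h}\lesssim\|a_\sigma(w,\cdot)\|_*\qquad\forall w\in V_h.\tag{4.12}$$

We treat the convection by Schatz's argument [25]. For any solution $\tilde Y_h$ of (3.2), we obtain from (4.1), (4.12), and Lemma 4.1 that

$$\|Y-\tilde Y_h\|_{1,h}\lesssim\delta+\|y-\tilde y_h\|.$$

On the other hand, (4.2) and (3.5) give

$$\|y-\tilde y_h\|\lesssim h\|Y-\tilde Y_h\|_{1,h}+\|u-\tilde u\|_\Gamma.$$

For small $h$, it follows that $\|y-\tilde y_h\|\lesssim h\delta+\|u-\tilde u\|_\Gamma$. With zero data this proves uniqueness, so $\sigma$ is regular. With the optimal state and (4.5), it gives $\|y-\tilde y_h\|\lesssim h^{1/2}$.

For $(e,\mu)\in H_\sigma$, (4.12) and (3.3) give $\|e\|_{1,h}\lesssim h^{-1/2}\|\mu\|_\Gamma+\|e\|$. Hence $\eta_h(\sigma)\lesssim h^{1/2}$ by (3.5), and Lemma 4.4 finishes the proof. ∎

### 4.1 Discussion of Theorems 4.3 and 4.6

The bound in [1, Theorem 4.1] contains the boundary errors of the discrete adjoint flux and potential. Estimating those by Theorem 4.3 and inverse inequalities would give only $O(h^{-1/2})$. Lemma 4.4 avoids them because $\|e\|$ appears in the denominator of $\eta_h$. A control that excites a large spurious state is expensive in the tracking term, and Lemma 4.5 quantifies this effect.

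Suppose that $\beta=0$, $\theta\le2\pi/3$, $\alpha$ is Lipschitz, and $y^d\in H^{1/2}(\Omega)$. Then every $s<1/2$ is admissible in Corollary 4.7(a). The order $1/2$ stated in [1] is thus recovered, with an arbitrarily small loss, for almost every real penalty.

## 5 Examples

In Examples 2 and 3 we choose Cartesian coordinates in which $\mathbf v$ points along $(0,1)$. We call $w\in V_h\setminus\{0\}$ a *resonator with value $\lambda$* if

$$(GW,Gw)=\lambda\,j(W,w)\qquad\forall W\in X_h.\tag{5.1}$$

By (3.1), $\Pi_0Gw=0$ whenever $\widehat w$ has mean zero on every edge. By (3.10), such a function is a resonator if, on each triangle, $B_K$ multiplies the vector $(\phi_E(w))_{E\in\mathcal E(K)}$ by $\lambda$. These conditions are invariant under translations and dilations.

### 5.1 Example 1

The unit square meshes of [1] consist of isosceles right triangles. The matrices formed from two edges of such a triangle are

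$$\begin{pmatrix}4&0\\0&4\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}4&-4\\-4&8\end{pmatrix}.$$

By interlacing, $\sigma_*\ge6-2\sqrt5\approx1.53$. If $\mathbf v$ is parallel to no edge, Theorem 4.8 therefore applies to the scheme of [1] for every fixed

$$0<\epsilon<(6-2\sqrt5)^2=56-24\sqrt5 .$$

This range contains all values of $\epsilon$ used there.

The stability is not due to coercivity. For $\mathbf v=(1,2)$, for instance, the triangles with an edge on the top side are full. For fixed $\sigma<0$ and small $h$, the form $a_\sigma$ is then negative definite on $Z_h\ne\{0\}$ and positive definite on $V_h^c$.

### 5.2 Example 2

We show that the threshold $\sigma_*$ can be attained. For $0<l\le1$, let $K$ have the vertices $(0,-1)$, $(\pm l,0)$, and let $K'$ have the vertices $(\pm l,0)$, $(0,2)$. Place a copy of this kite in the interior of $\Omega$. The two lower edges are assigned to $K$, and only the common edge is assigned to $K'$. Thus

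$$B_K=\frac2l\begin{pmatrix}l^2+1&l^2-1\\l^2-1&l^2+1\end{pmatrix},\qquad B_{K'}=(4l).$$

The eigenvalues of $B_K$ are $4l$, with eigenvector $(1,1)$, and $4/l$.

Let $w=x_1$ on $K$ and $w=0$ elsewhere. The trace $\widehat w$ is supported on the common edge and has mean zero there. Also, $\phi_E(w)=w$ for both lower edges. Hence $w$ is a resonator with value $4l$.

To embed the kite, take a triangulation in which the segments from $(0,0)$ to $(0,-1)$ and to $(0,2)$ are interior edges. Split the vertex $(0,0)$ into $(\pm l,0)$. The other triangles do not degenerate as $l\to0$, so (3.9) gives $\sigma_*=4l$ for small $l$. Fix such an $l$, and perform the construction inside one triangle of each mesh in a uniformly refined sequence. This gives a shape-regular, quasi-uniform family on which $\sigma=-\sigma_*$ is singular for every $h$ when $\alpha=0$ and $\beta=0$.

### 5.3 Example 3

The last example shows that exceptional sets cannot be avoided. Given $y\in H^1(\Omega)$ and a mesh sequence, put

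$$D_n(\sigma)=\inf\big\{\|y-y_h\|:\ (y_h,u_h)\in X_{h_n}\text{ solves (3.2)}\big\},$$

with $\inf\emptyset=\infty$. The infimum runs over all controls in $L^2(\Gamma)$. Thus $D_n$ bounds from below the state error of both the state equation and the control problem.

**Theorem 5.1.** *Let $\alpha=0$, $\beta=0$, $f=1$, and let $I\subset(-\infty,0)$ be a compact interval of positive length. There is a shape-regular, quasi-uniform sequence of triangulations of $\Omega$, with $h_n$ comparable to $2^{-n}$, such that the following hold for every $y\in H^1(\Omega)$.*

(a) *If $\sigma$ is an endpoint of $I$, then (3.2) has no solution, for any $n$ and any control.*

(b) *For all large $n$ and every $\sigma\in I$, we have $D_n(\sigma)\gtrsim h_n$.*

(c) *There is a dense $G_\delta$ subset of $I$, of Hausdorff dimension at least $2/3$, whose points are regular on all the meshes and satisfy $\limsup_nD_n(\sigma)=\infty$.*

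*Proof. Step 1: a resonator with nonzero mean.* For $\lambda>0$, put $b=8/\lambda$ and $b'=4(1+b^2)/\lambda$. Consider the three triangles

$$K_0=\operatorname{conv}\{(-1,0),(1,0),(0,b)\},\qquad K_\pm=\operatorname{conv}\Big\{(\pm1,0),\,(0,b),\,\big(\pm\tfrac12,\tfrac b2+b'\big)\Big\},$$

placed in the interior of $\Omega$. Exactly one edge is assigned to each: the base to $K_0$, and the edge shared with $K_0$ to $K_\pm$. Since $|K_0|=b$ and $|K_\pm|=b'/2$, we have $B_{K_0}=B_{K_\pm}=(\lambda)$.

Let $w=1-2x_2/b$ on $K_0$ and $w=0$ elsewhere. Its jumps are supported on these three edges. Its numerical trace is supported on the two slanted edges of $K_0$ and has mean zero on each. Hence $w$ is a resonator with value $\lambda$, and $\int w=|K_0|/3$.

*Step 2: the meshes.* Refine a fixed triangulation of $\Omega$ uniformly $n\ge1$ times, and call the resulting triangles $Q_i$. Their number is comparable to $4^n$, and they have finitely many shapes up to translation and dilation. Choose equally spaced points $-\lambda_i\in I$, one for each $Q_i$, including both endpoints of $I$.

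For each shape, fix a translation and a dilation that place the patches of Step 1, for all $\lambda\in-I$, in its interior. Insert the patch with value $\lambda_i$ into $Q_i$, and complete it to a triangulation of $Q_i$ without further vertices. Each completion remains nondegenerate under small changes of $\lambda$. By compactness of $I$, finitely many completions suffice, with angles and relative edge lengths bounded below. No vertex is added on $\partial Q_i$. The resulting meshes are therefore conforming, shape-regular, and quasi-uniform.

*Step 3: the lower bound.* Let $w_i$ be the resonator in $Q_i$, with values in $[-1,1]$. Testing (3.2) with $w_i$ and using (5.1) gives, whatever the control,

$$(\sigma+\lambda_i)\,j(Y_h,w_i)=\int_\Omega w_i\gtrsim h_n^2 .$$

This proves (a). The three edges involved lie inside $Q_i$. Let $\bar y$ be the mean of $y$ on $Q_i$. The discrete trace inequality and Poincaré's inequality give

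$$|j(Y_h,w_i)|\lesssim h_n^{-1}\|y_h-\bar y\|_{0,Q_i}\lesssim h_n^{-1}\|y-y_h\|+|y|_{1,Q_i}.$$

Since $\max_i|y|_{1,Q_i}\to0$, there is $c_0>0$ such that, uniformly in $\sigma$,

$$D_n(\sigma)\ge\frac{c_0\,h_n^3}{\min_i|\sigma+\lambda_i|}-o(h_n).\tag{5.2}$$

For $\sigma\in I$ the denominator is $O(h_n^2)$, which proves (b).

*Step 4: the divergence set.* Let $L$ be the set of $\sigma\in I$ with $\min_i|\sigma+\lambda_i|<h_n^3/n$ for infinitely many $n$. By Baire's theorem, $L$ is a dense $G_\delta$ set. By (5.2), $\limsup_n D_n=\infty$ on $L$.

We use the mass transference principle [26] in the following form. Let $x_k\in I$, $0<r_k\to0$, and $0<D<1$. Suppose that almost every point of $I$ lies within $r_k^D$ of $x_k$ for infinitely many $k$. Then the points lying within $r_k$ of $x_k$ for infinitely many $k$ form a set of Hausdorff dimension at least $D$.

For $D<2/3$ and large $n$, the radius $(h_n^3/n)^D$ exceeds the spacing of the points $-\lambda_i$. Hence $L$ has dimension at least $2/3$. Removing the countably many singular values proves (c). ∎

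On these meshes, (5.1) shows that the inf-sup constant of $a_\sigma$ is $O(h_n^2)$ for *every* $\sigma\in I$. Nevertheless, Corollary 4.7 gives convergence for almost every $\sigma\in I$.

For the smooth solution $y=-|x|^2/4$, the upper and lower bounds meet. For almost every $\sigma\in I$,

$$h_n\lesssim\|y-y_{h_n}(u)\|\le C(\sigma)\,h_n|\ln h_n|^2\qquad\text{for large }n,$$

and the penalties without convergence form a set of Hausdorff dimension exactly $2/3$.

Finally, take $I=[-2,-1]$ in part (a). With the sign printed in [1] and $\epsilon=1$, the discrete control problem then has no feasible point on any mesh of the sequence. With that sign, unique solvability thus requires a restriction such as the one in Theorem 4.8.

## 6 Conclusions

Without convection, and under the mesh and regularity assumptions above, the LDG approximation of Dirichlet boundary control converges for almost every real penalty, including penalties at which the scheme is unstable. For the state equation with $H^2$ solutions, we have determined the worst-case order, up to logarithms, and the worst-case dimension of the exceptional set. With convection, convergence holds for all nonzero penalties above a computable negative threshold.

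Two questions remain open. We do not know whether the order $s<1/2$ for the control problem is sharp, since Theorem 5.1 excludes only orders above one. We also do not know whether almost everywhere convergence holds for $\beta\ne0$. By (4.10), it would suffice to extend (4.3) to that case, but our proof of (4.3) uses the symmetry of the discrete operator.
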